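# Rescuing Weak Instruments through Compliance Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting an instrumental variables (IV) regression by estimated compliance improves precision when compliance can be predicted. We ask how little knowledge of compliance suffices to make a weak binary instrument strong, and find that it suffices to detect that compliers exist. Any powerful test of adherence to assignment with level $e^{-L}$ can be converted into nonnegative weights whose IV estimator has error of order $L^{-1/2}$. The estimand is a convex average of complier effects, and robust standard errors are valid. Conversely, any estimator that works under homogeneous effects can be converted into such weights, and hence into a test, by running it polynomially many times on simulated outcomes. For every class of compliance functions, detection, weighting and estimation are therefore equivalent, up to arbitrarily small proportional changes in sample size and compliance. We use the equivalence to find the thresholds for consistent IV estimation under smooth and under sparse compliance.

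## 1 Introduction

An encouragement that moves few people produces a noisy IV estimate. Coussens and Spiess (2021) show that weighting by the conditional probability of compliance can remove much of this noise. They treat the choice of weights as a problem of estimating a heterogeneous treatment effect, and derive inference for weights that converge. But when the instrument is weak, the compliance function may be too faint to estimate. This paper asks what weighting can achieve in that case.

A simple calculation suggests where to look. Suppose that a fair coin determines assignment and that we can name $k$ compliers in the sample. All of them adhere to their assignment, which gives a first-stage $p$-value of $2^{-k}$. Restricting the regression to them gives a variance proportional to $1/k$. One bit of evidence against an irrelevant instrument is thus worth one known complier.

In this calculation we know who complies. A test can also reach a small $p$-value by pooling faint signals from many subgroups, without locating any of them. We show that such diffuse evidence is just as useful. For evidence measured by a likelihood ratio, each expected bit yields at least one known complier's worth of expected instrument strength. For an arbitrary test, the same conclusion holds with high probability up to a constant factor.

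We then prove a converse. Take any estimator of the treatment effect, however it uses the outcomes. Running it on outcomes simulated from first-stage data yields nonnegative weights that match its rate. These weights in turn yield a test. So the best attainable first-stage $p$-value determines the best attainable precision.

**Related literature.** Weighting or selecting by compliance goes back to Joffe and Brensinger (2003), and is developed by Huntington-Klein (2020), Coussens and Spiess (2021), Abadie et al. (2024) and Pashley et al. (2024). Belloni et al. (2012), Chen et al. (2020), Meng (2026) and Yu (2026) study inference with learned instruments. Our second stage splits the sample as in Angrist and Krueger (1995).

The closest work in econometrics is Mikusheva and Sun (2022). In a Gaussian model with $J$ instruments and an unrestricted first-stage direction, they show that consistency requires a concentration parameter growing faster than $\sqrt J$. This matches the sufficient condition of Chao and Swanson (2005). Mikusheva and Sun (2024) note that structure such as sparsity can weaken the requirement.

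The closest work in learning theory is Kothari and Livni (2018) and Vadhan (2017), who turn tests into learners using the hybrid argument of Yao (1982). That argument produces a bounded predictor whose correlation with the label is of order $1/n$, which is too little to certify a strong instrument.

We also use several known ideas. These are the representation of tests as bets (Ville, 1939; Shafer, 2021; Koning and van Meer, 2025), the link between log likelihood and prediction error (Duncan, 1970; Yang and Barron, 1999), and averaging over subsamples (Bühlmann and Yu, 2002). The boundary in Section 4.2 is that of Ingster (1997) and Donoho and Jin (2004); see Mukherjee et al. (2015) for binary data.

**Contribution.** We characterize consistency and rates in IV estimation by a testing problem that involves no outcomes, for an arbitrary class of compliance functions. The reductions use the given test or estimator as a black box, so the equivalence for consistency also holds among polynomial-time procedures. The main technical step, Lemma 1, obtains strength of order $L$ from a level of $e^{-L}$, with barely more data than the test itself uses.

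## 2 IV Weights from First-Stage Evidence

What does a small first-stage $p$-value tell us about weights? Section 2.1 defines the strength of a weight function. Section 2.2 bounds it in expectation, and Section 2.3 bounds it with high probability.

### 2.1 Setup and the strength of a weight function

We observe iid draws of covariates $X$, a binary instrument $Z$, a binary treatment $D$ and an outcome $Y\in[0,1]$. We work in the model of Imbens and Angrist (1994):

1. *Exclusion:* $D=D(Z)$ and $Y=Y(D)$.
2. *Random assignment:* $Z$ is a fair coin independent of $(X,D(0),D(1),Y(0),Y(1))$.
3. *Monotonicity:* $D(1)\ge D(0)$.

An unbalanced design reduces to this one by thinning the larger arm at random, at a constant-factor cost in sample size.

Let $\alpha(x)=P(D(1)>D(0)\mid X=x)$ be the compliance function and $\tau(x)$ the conditional local average treatment effect (LATE). Define
$$B=(2Z-1)(2D-1),\qquad V=(2Z-1)(2Y-1).$$
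Then $E[B\mid X]=\alpha(X)$ and $E[V\mid X]=\alpha(X)\tau(X)$. Since $B=1$ exactly when $D=Z$, we call the pairs $(X_i,B_i)$ the *adherence data*.

Write $\langle f,g\rangle=E[f(X)g(X)]$ and $\|f\|^2=\langle f,f\rangle$, holding any fitted function fixed. A weight function $w\ge0$ has estimand and *strength*
$$\tau_w=\frac{\langle\alpha\tau,w\rangle}{\langle\alpha,w\rangle},\qquad S_n(w)=n\,\frac{\langle\alpha,w\rangle^2}{\|w\|^2},$$
with $S_n(0)=0$. The estimand is the weighted LATE of Coussens and Spiess (2021), and their homoscedastic variance approximation equals $4\sigma^2/S_n(w)$. Unweighted IV has strength $n(E\alpha)^2$. The oracle $w=\alpha$ has the largest possible strength, $n\|\alpha\|^2$.

### 2.2 Evidence as explained variation

Let $\mathcal E$ be a positive function of $n$ adherence observations. Let $M_i$ be its average over all values of the signs $B_{i+1},\dots,B_n$, and let $M_i^\pm$ be this average with $B_i$ set to $\pm1$. Then
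$$M_i=M_{i-1}(1+b_iB_i),\qquad b_i=\frac{M_i^+-M_i^-}{M_i^++M_i^-}\in(-1,1).\tag{1}$$
We can read $b_i$ as a bet that unit $i$ adheres. The bet depends on $X_i$ and on the other observations, but not on $B_i$. As a function of $X_i$, it is therefore a leave-one-out weight.

**Proposition 1 (One bit per complier).** *Suppose that $M_0\le1$ for all covariate values, as holds for a likelihood ratio or Bayes factor against $\alpha\equiv0$. Then $\mathcal E$ determines a weight function $\hat w$ with values in $[0,1]$, fitted on $n-1$ observations, such that for every $\alpha$,*
$$E[S_n(\hat w)]\ \ge\ n\big(\|\alpha\|^2-E\|\hat w-\alpha\|^2\big)\ \ge\ E[\log_2\mathcal E].$$
*The factor one on the right-hand side cannot be increased.*

The middle term is proportional to the reduction in first-stage prediction loss, which is the criterion that Coussens and Spiess use to choose weights.

### 2.3 Weights from an arbitrary test

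An expectation can be driven by rare samples, so consistency requires more than Proposition 1. Let $\phi\in\{0,1\}$ be a possibly randomized test based on $n$ observations of $(X,Z,D)$. We say it has *level* $e^{-L}$ if it rejects with at most that probability when the $Z_i$ are redrawn as independent fair coins. Randomization tests satisfy this definition. We call $\phi$ an *adherence test* if it uses only the adherence data.

In the propositions of Sections 2 and 3 and in Lemma 1, $c$ and $C$ are positive universal constants.

**Proposition 2 (From a test to weights).** *Fix $L\ge1$, $\eta\in(0,1)$ and an adherence test $\phi$. There is a randomized weight function $\hat w$, fitted on $\lceil(1+\eta)n\rceil$ adherence observations and satisfying*
$$\sqrt{L/n}\le\hat w\le1+\sqrt{L/n},\tag{2}$$
*with the following property. At every distribution where $\phi$ has level $e^{-L}$ and power at least $1-\beta$, and for every $\delta\in(0,1)$,*
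$$P\big(S_n(\hat w)\ge c\,\delta^3\eta^2L\big)\ \ge\ 1-2\beta-2\delta-\frac{C}{\delta L}.\tag{3}$$
*Evaluating $\hat w$ at a point takes $O(n^4e^{2L}/\eta)$ calls to $\phi$.*

*If $\phi$ uses all of $(X,Z,D)$ and $4\operatorname{Var}(D\mid X)\ge\kappa$, the same holds for weights fitted on $(X,Z,D)$, with $c\kappa$ in place of $c$.*

The construction takes the bets in (1) for $\mathcal E=(1+e^L\phi)/2$. It stops betting once their squares sum to $L$, keeps their positive parts, and averages over subsamples. Monotonicity ensures that discarding negative bets loses no signal.

The condition on $\kappa$ cannot be dropped. Suppose there are no always-takers and $\alpha\equiv n^{-2/3}$. Every treated unit then has $Z=1$, which is overwhelming evidence of relevance. Yet no weight function has strength above $n^{-1/3}$.

## 3 Estimation and Inference with Test-Based Weights

We now apply fitted weights to $m$ fresh observations. We use the instrument $w(X)(Z-\tfrac12)$ and center $Y$ and $D$ at $\tfrac12$. The estimator and its robust standard error are
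$$\hat\tau_w=\frac{\sum_iw_iV_i}{\sum_iw_iB_i},\qquad \widehat{\mathrm{se}}^{\,2}=\frac{\sum_iw_i^2(V_i-\hat\tau_wB_i)^2}{(\sum_iw_iB_i)^2},\qquad w_i=w(X_i).$$

**Proposition 3 (From weights to estimates and tests).** *Condition on $w\ge0$, and let $S=S_m(w)>0$.*

*(a) For every $\varepsilon>0$, $P(|\hat\tau_w-\tau_w|\ge\varepsilon)\le 4/S+16/(\varepsilon^2S)$.*

*(b) The test that rejects when $\sum_iw_iB_i>(2L\sum_iw_i^2)^{1/2}$ has level $e^{-L}$ and power at least $1-(4+8L)/S$.*

*(c) Suppose that $S\to\infty$, that $\sup w^2/(m\|w\|^2)\to0$, and that $\operatorname{Var}(Y\mid D,X)$ is bounded away from zero. Then $(\hat\tau_w-\tau_w)/\widehat{\mathrm{se}}\xrightarrow{d}\mathcal N(0,1)$.*

Take the weights of Proposition 2 with $m=\lfloor\eta n\rfloor$, $L\to\infty$ and $\beta\to0$. By (2), $\sup\hat w^2/(n\|\hat w\|^2)\le2/L+2/n$. Hence
$$\hat\tau_{\hat w}-\tau_{\hat w}=O_P(L^{-1/2}),$$
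and under the variance condition in (c), the usual confidence interval is asymptotically valid for $\tau_{\hat w}$. This requires neither convergence of the weights nor any restriction on effect heterogeneity.

Could a different estimator succeed where no weights do? It might, for example, use the outcomes to help locate compliers. Call a model *homogeneous* if $\tau(x)$ equals a constant $\tau$. The next result shows that even an estimator designed only for such models can be turned into weights.

**Proposition 4 (From an estimator to weights).** *Fix $\eta\in(0,1)$, $0<\varepsilon\le\eta/2$, $0<\beta\le1/e$ and an estimator $\hat\tau$ based on $n$ observations of $(X,Z,D,Y)$. Put $L=\log(1/\beta)$. There is a randomized weight function $\hat w$, fitted on $\lceil(1+\eta)n\rceil$ adherence observations and satisfying (2), with the following property.*

*Suppose that $P(|\hat\tau-\tau|\ge\varepsilon)\le\beta$ in every homogeneous model with a binary outcome, covariate law $P_X$ and compliance function $(1-\eta)\alpha$. Then at $(P_X,\alpha)$, for every $\delta\in(0,1)$,*
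$$P\Big(S_n(\hat w)\ge \frac{c\,\delta^3\eta^3L}{\varepsilon^2}\Big)\ \ge\ 1-2\beta-2\delta-\frac{C}{\delta L}.$$
*Evaluating $\hat w$ at a point takes $O(n^4/(\eta\beta^2))$ calls to $\hat\tau$.*

The original estimator may have no causal interpretation under heterogeneous effects, and no known standard error. The weighted estimator built from it has both.

To state the equivalence, let $\mathcal A_n$ be any sequence of classes of pairs $(P_X,\alpha)$, and let $q_n\ge1$. Consider three statements, each required to hold uniformly over $\mathcal A_n$:

- **(T)** Some adherence tests have power tending to one and level $e^{-L_n}$, where $L_n/q_n\to\infty$.
- **(W)** Some nonnegative weights fitted on adherence data satisfy $S_n(\hat w)/q_n\to\infty$ in probability.
- **(E)** Some estimators satisfy $\sqrt{q_n}\,(\hat\tau-\tau)\to0$ in probability, uniformly over homogeneous models.

**Corollary 1 (Equivalence of detection, weighting and estimation).** *Fix $\eta\in(0,1)$. The following implications hold when the premise uses $n$ observations and the conclusion uses $\lceil(1+\eta)n\rceil$:*

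1. *(T) implies (W).*
2. *(W) implies (T) and (E).*
3. *(E) for the class $\{(P_X,(1-\eta)\alpha):(P_X,\alpha)\in\mathcal A_n\}$ implies (W) for $\mathcal A_n$.*

*Given their tuning sequences, the second and third reductions make polynomially many calls to the original procedure. So does the first when $q_n=o(\log n)$.*

With $q_n=1$, the corollary says that, up to the slack $\eta$, the treatment effect can be estimated consistently exactly when adherence can be distinguished from chance. Letting $q_n$ vary shows that the best attainable squared error has the order of $1/\log(1/p)$, where $p$ is the smallest level at which this can be done reliably.

## 4 Two Examples

We now compute the thresholds for two standard descriptions of first-stage heterogeneity. In both cases, Corollary 1 turns a bound for tests into a bound for all IV estimators.

### 4.1 Smooth compliance

Let $X$ be uniform on $[0,1]^d$. Let $\mathcal A_n$ contain the compliance functions that have Hölder norm of order $s>0$ at most one and oracle strength $n\|\alpha\|^2\ge F_n$, where $1\le F_n\le n/4$.

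**Proposition 5 (Rate under smoothness).** *Statement (E) holds if and only if*
$$q_n\left(\frac1{F_n}+\frac{n^{d/(2s+d)}}{F_n^2}\right)\to0.$$
*In particular, consistent estimation is possible if and only if $F_n/n^{d/(4s+2d)}\to\infty$.*

The first term is the oracle variance. The second is the cost of not knowing compliance.

For a Lipschitz function of one covariate, the threshold is $F_n\gg n^{1/6}$. Unweighted IV needs $F_n\gg n^{1/4}$ to be strong throughout the class, as a single tent function shows. The usual nonparametric error $n^{-1/3}$ falls below $\|\alpha\|$ only when $n\|\alpha\|^2\gg n^{1/3}$.

Monotonicity matters for the exponent. For first stages of unrestricted sign, the classical Gaussian detection threshold is $n^{d/(4s+d)}$, which here is $n^{1/5}$ (Ingster and Suslina, 2003).

### 4.2 Compliance concentrated in a few bins

Let $X$ be uniform on $J$ bins, like the equal-sized bins in the simulations of Coussens and Spiess. Suppose that $J\to\infty$ and $n/(J\log J)\to\infty$. Fix $\zeta\in(\frac12,1)$ and $r>0$. Let $\mathcal A_n$ contain the compliance functions that are at least $\sqrt{2rJ\log J/n}$ in at least $J^{1-\zeta}$ bins. Define
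$$\rho(\zeta)=\begin{cases}\zeta-\frac12,&\zeta\le\frac34,\\ (1-\sqrt{1-\zeta})^2,&\zeta>\frac34.\end{cases}$$

**Proposition 6 (Sharp threshold under sparsity).** *If $r>\rho(\zeta)$, an IV estimator with nonnegative weights is uniformly consistent for its weighted LATE. If $r<\rho(\zeta)$, no estimator is uniformly consistent, even over homogeneous models.*

At the weakest members of this class, $n(E\alpha)^2\to0$ and $n\|\alpha\|^2/\sqrt J\to0$. The unweighted instrument is then weak, and the fully interacted instruments fail the condition of Mikusheva and Sun (2022). Weighting nevertheless succeeds down to the exact detection constant.

## 5 Conclusion

Compliance weighting remains useful well beyond the point at which compliance can be estimated accurately. Its limit is the point at which adherence can no longer be detected, and other estimators share that limit.

Our results concern rates and thresholds. The general construction has poor constants and is not meant for routine use. Under heterogeneous effects, inference refers to a weighted LATE that depends on the training sample. For practice, the results suggest that a significant omnibus test of adherence is a reason to search for weights, even if no single subgroup has a convincing first stage.

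# Appendix

## A A General Result on Learning from Tests

This section considers generic iid pairs $(W_i,B_i)$ with $B_i\in\{-1,1\}$. Inner products are taken over $W$.

**Lemma 1.** *Fix $L\ge1$, $\eta\in(0,1)$ and a possibly randomized test $\phi$ of $n$ pairs. There is a randomized function $\tilde w$, fitted on $N=\lceil(1+\eta)n\rceil$ pairs and satisfying (2), with the following property.*

*Suppose that $a(W)=E[B\mid W]\ge0$ and $P(\phi=1)\ge1-\beta$. Suppose also that $\phi$ rejects with probability at most $e^{-L}$ when the $B_i$ are replaced by independent fair signs. Then for every $\delta\in(0,1)$,*
$$P\Big(n\frac{\langle a,\tilde w\rangle^2}{\|\tilde w\|^2}\ge c\,\delta^3\eta^2L\Big)\ge1-2\beta-2\delta-\frac{C}{\delta L}.$$
*Each evaluation of $\tilde w$ takes $O(n^4e^{2L}/\eta)$ calls to $\phi$.*

*Proof.* **Step 1: Simulated bets.** Draw the test's random seed once and hold it fixed. Let $\mathcal E=(1+e^L\phi)/2$, and define $M_i$, $M_i^\pm$ and $b_i$ as in (1). Then $M_i\ge\frac12$, and the level condition gives $EM_0\le1$.

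Draw $R=\lceil n^2e^{2L}\rceil$ independent strings of $n$ fair signs. Estimate $M_i^\pm$ by averaging $\mathcal E$ over the $R$ completions of coordinates $i+1,\dots,n$ that these strings supply. Let $\hat b_i\in(-1,1)$ be the resulting bet.

Each estimate is conditionally unbiased, with standard deviation at most $e^L/(4\sqrt R)\le1/(4n)$. The map $(x,y)\mapsto(x-y)/(x+y)$ has partial derivatives bounded by one in absolute value on $[\frac12,\infty)^2$. Hence $\Delta=\sum_i|\hat b_i-b_i|$ satisfies $E\Delta\le\frac12$.

Write $\Omega$ for the seed and the strings, and define the stopped bets
$$c_i=\hat b_i\,\mathbf 1\Big\{\sum_{j<i}\hat b_j^2<L\Big\}.$$
Then $\sum_ic_i^2\le L+1\le2L$. Each $c_i$ depends only on $\Omega$, $W_1,\dots,W_n$ and $B_1,\dots,B_{i-1}$.

**Step 2: The bets carry signal.** Let $T$ be the last index at which the indicator equals one. For $|u|<1$ we have $u\ge\log(1+u)+u^2/4$. Together with (1) and $|\hat b_i^2-b_i^2|\le2|\hat b_i-b_i|$, this gives
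$$\sum_ic_iB_i\ \ge\ \log\frac{M_T}{M_0}+\frac14\sum_ic_i^2-\frac32\Delta.$$
On the event $\phi=1$, either $\sum_ic_i^2\ge L$, or else $T=n$ and $M_T\ge e^L/2$. In both cases,
$$\sum_ic_iB_i\ \ge\ \frac L4-\Big(\log(2M_0)+\frac32\Delta\Big).$$
The term in parentheses is nonnegative, with mean at most $\log2+\frac34<\frac32$. It therefore exceeds $L/8$ with probability at most $12/L$.

Given $\Omega$ and all the $W_i$, the terms $c_i(B_i-a(W_i))$ are martingale differences. Their sum has variance at most $2L$, so it exceeds $L/16$ with probability at most $512/L$. Write $c_i^+=\max(c_i,0)$. Since $a\ge0$,
$$G:=\sum_ia(W_i)c_i^+\ \ge\ \frac L{16}\quad\text{with probability at least }1-\gamma,\qquad\gamma=\beta+\frac{524}L.\tag{4}$$

**Step 3: The signal carries over to new observations.** Let $t$ be an ordered tuple of $n-1$ distinct indices from $\{1,\dots,N\}$, and let $i\in\{1,\dots,n\}$. Define $g_{t,i}(x)$ as the value of $c_i^+$ when the covariate $x$ is inserted at position $i$ among the observations in $t$. No label is needed at that position.

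Let $\bar g$ be the average of all the $g_{t,i}$. Let $\bar g_{-j}$ be the average over those with $j\notin t$. Inserting $j$ into $t$ at position $i$ is a bijection from triples $(t,i,j)$ with $j\notin t$ to ordered $n$-tuples with a marked position. Consequently,
$$H:=\frac1N\sum_{j=1}^Na(W_j)\,\bar g_{-j}(W_j)$$
equals $1/n$ times the average of $G$ over all ordered $n$-tuples. By (4) and Markov's inequality, with probability at least $1-2\gamma$, at least half of these tuples have $G\ge L/16$. Since $G\ge0$ always,
$$P\big(H\ge L/(32n)\big)\ge1-2\gamma.\tag{5}$$

The fraction of tuples $t$ that avoid $j$ is $(N-n+1)/N\ge\eta/2$. Nonnegativity gives $\bar g\ge(\eta/2)\bar g_{-j}$ for every $j$. Put $\theta=\delta\eta L/(64n)$. On the event $\langle a,\bar g\rangle<\theta$, it follows that $H$ equals
$$H':=\frac1N\sum_ja(W_j)\,\bar g_{-j}(W_j)\,\mathbf 1\{\langle a,\bar g_{-j}\rangle<2\theta/\eta\}.$$
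Because $\bar g_{-j}$ is independent of $W_j$, we have $EH'\le2\theta/\eta=\delta L/(32n)$. Markov's inequality and (5) now give
$$P(\langle a,\bar g\rangle<\theta)\le2\gamma+\delta.$$

**Step 4: The final weights.** Draw $K=\lceil n/\eta\rceil$ independent uniform pairs $(t,i)$. Let $\tilde w$ be $\sqrt{L/n}$ plus the average of the corresponding functions $g_{t,i}$. Then (2) holds, and an evaluation takes at most $2nRK$ calls.

Given the data and $\Omega$, the $K$ values $\langle a,g_{t,i}\rangle$ are iid in $[0,1]$ with mean $\langle a,\bar g\rangle$. Their variance is at most this mean. If the mean is at least $\theta$, Chebyshev's inequality gives $\langle a,\tilde w\rangle\ge\theta/2$ except with probability at most $4/(K\theta)\le256/(\delta L)$.

For a uniform pair $(t,i)$,
$$E\|g_{t,i}\|^2=\frac1nE\sum_i(c_i^+)^2\le\frac{2L}n.$$
By convexity, $E\|\tilde w\|^2\le6L/n$. Hence $\|\tilde w\|^2\le6L/(\delta n)$ with probability at least $1-\delta$. Combining these events proves the lemma with $c=10^{-5}$ and $C=1304$. ∎

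We use the following observation twice. Suppose that $W=(X,U)$, where $U$ takes two values with conditional probabilities $\pi(X)$ and $1-\pi(X)$. Suppose that $4\pi(1-\pi)\ge\kappa$, and that for some $\lambda>0$,
$$E[B\,\mathbf 1\{U=u\}\mid X]=\lambda\alpha(X)/2\quad\text{for both values }u.$$
Let $\hat w(x)$ be the simple average of $\tilde w(x,u)$ over the two values. Then $\langle a,\tilde w\rangle=\lambda\langle\alpha,\hat w\rangle$. Cauchy–Schwarz gives $E[\tilde w^2\mid X]\ge4\pi(1-\pi)\hat w^2$. Therefore
$$S_n(\hat w)\ \ge\ \frac{\kappa}{\lambda^2}\cdot n\frac{\langle a,\tilde w\rangle^2}{\|\tilde w\|^2}.\tag{6}$$
The average $\hat w$ also inherits (2).

## B Proofs

*Proof of Proposition 1.* Define
$$\ell_b(a)=\tfrac{1+a}2\log_2(1+b)+\tfrac{1-a}2\log_2(1-b).$$
By (1) and $M_0\le1$, we have $E\log_2\mathcal E\le\sum_iE\,\ell_{b_i}(\alpha(X_i))$.

Gibbs' inequality gives, for $a\in[0,1]$,
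$$\ell_b(a)\le\ell_a(a)=\sum_{k\ge1}\frac{a^{2k}}{2k(2k-1)\log2}\le a^2,$$
where the last step holds because the coefficients sum to one.

The function $\ell_b$ is affine in $a$. Let $s_b$ be its slope, and let $\omega_b$ be the projection of $s_b/2$ onto $[0,1]$. Then $(s_b-2\omega_b)(a-\omega_b)\le0$ for $a\in[0,1]$, so
$$\ell_b(a)=\ell_b(\omega_b)+s_b(a-\omega_b)\le2a\omega_b-\omega_b^2.$$

Let $w_i(x)$ be $\omega_{b_i}$, computed with $x$ inserted at position $i$ among the $n-1$ training observations. Put $\hat w=n^{-1}\sum_iw_i$. By concavity,
$$E\log_2\mathcal E\le\sum_iE\big[2\langle\alpha,w_i\rangle-\|w_i\|^2\big]\le nE\big[2\langle\alpha,\hat w\rangle-\|\hat w\|^2\big].$$
The last bracket equals $\|\alpha\|^2-\|\hat w-\alpha\|^2$, and it is at most $S_n(\hat w)/n$.

For sharpness, let $\alpha$ be an indicator function and take $\mathcal E=\prod_i(1+b\,\alpha(X_i)B_i)$. As $b\uparrow1$, $E\log_2\mathcal E$ tends to $n\|\alpha\|^2$, the largest possible strength. ∎

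*Proof of Proposition 2.* Redrawing $Z$ makes $B$ a fair sign independent of $(X,D)$. For an adherence test, apply Lemma 1 with $W=X$.

For a general test, take $W=(X,D)$, so that $(W,B)$ determines $(X,Z,D)$. For both values of $d$,
$$E[B\,\mathbf 1\{D=d\}\mid X]=\alpha(X)/2\ge0.$$
Apply Lemma 1 and then (6) with $\lambda=1$. ∎

*Proof of Proposition 3.* Put $A=m\langle\alpha,w\rangle$, so that $S=A^2/(m\|w\|^2)$. Put $Q=V-\tau_wB$. Then $|Q|\le2$ and $E[w(X)Q]=0$. By the inequalities of Chebyshev and Markov,
$$P\Big(\sum_iw_iB_i\le\frac A2\Big)\le\frac4S,\qquad P\Big(\Big|\sum_iw_iQ_i\Big|\ge\frac{\varepsilon A}2\Big)\le\frac{16}{\varepsilon^2S},\qquad P\Big(2L\sum_iw_i^2\ge\frac{A^2}4\Big)\le\frac{8L}S.$$
The first two bounds give (a). The first and third give the power in (b). The level follows from Hoeffding's inequality, conditional on the $w_i$.

For (c), let $v^2=mE[w^2Q^2]$. Since $E[Q^2\mid D,X]\ge4\operatorname{Var}(Y\mid D,X)$, we have $v^2\asymp m\|w\|^2$. Each summand $w_iQ_i$ is bounded by $2\sup w=o(v)$. The Lindeberg theorem gives $\sum_iw_iQ_i/v\xrightarrow{d}\mathcal N(0,1)$, and Chebyshev's inequality gives $\sum_iw_i^2Q_i^2/v^2\to1$ in probability.

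By (a), replacing $\tau_w$ with $\hat\tau_w$ changes the sum of squares by $o_P(1)\sum_iw_i^2=o_P(v^2)$. Finally, $\sum_iw_iB_i>0$ with probability tending to one. ∎

*Proof of Proposition 4.* Put $t=2\varepsilon\le\eta$ and $\alpha'=(1-\eta)\alpha$. Given an adherence observation $(X,B)$, draw signs $(u,v)$ with probabilities
$$\tfrac14\{1+(1-\eta)B(u+tv)\}.$$
These are nonnegative because $(1-\eta)(1+t)\le1$. Draw an independent fair sign $z$, and create a synthetic observation by
$$2Z^*-1=z,\qquad 2D^*-1=uz,\qquad 2Y^*-1=vz.$$
Given $X$, the three signs take the values $(z,d,y)$ with probability
$$\tfrac18\{1+\alpha'(X)\,z(d+ty)\}.\tag{7}$$

The law (7) arises from a homogeneous model. Given $X$, assign types as follows:

- With probability $\alpha'$ the unit is a complier, with $Y(1)\sim\mathrm{Bernoulli}(\frac{1+t}2)$ and $Y(0)\sim\mathrm{Bernoulli}(\frac{1-t}2)$.
- With probability $\{1-\alpha'(1+ty)\}/4$ it is an always-taker with outcome sign $y$.
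- With probability $\{1-\alpha'(1-ty)\}/4$ it is a never-taker with outcome sign $y$.

These probabilities are nonnegative, sum to one, and reproduce (7). The compliance function is $\alpha'$ and $\tau(x)\equiv t$. Replacing $v$ by an independent fair sign gives (7) with $t=0$.

Now treat $W=(X,u)$ as the covariate and $v$ as the label. Let $\phi$ reject when $\hat\tau>\varepsilon$ on the synthetic sample, with the signs $z_i$ included in its seed. By hypothesis, $\phi$ has power at least $1-\beta$, and it rejects with probability at most $\beta=e^{-L}$ under fair labels.

For each $u_0\in\{-1,1\}$,
$$E[v\,\mathbf 1\{u=u_0\}\mid X]=t\alpha'(X)/2\ge0,\qquad P(u=u_0\mid X)=\{1+\alpha'(X)u_0\}/2.$$
Thus Lemma 1 applies. Since $1-\alpha'^2\ge\eta$, so does (6), with $\kappa=\eta$ and $\lambda=(1-\eta)t\le2\varepsilon$. This gives the stated bound. The number of calls follows from $e^{2L}=\beta^{-2}$. ∎

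*Proof of Corollary 1.* The first implication follows from (3), by letting $n\to\infty$ and then $\delta\to0$. The weights do not depend on $\delta$. If $q_n=o(\log n)$, we may first replace $L_n$ by $\min(L_n,\log n)$, which makes the number of calls polynomial.

For the second implication, apply Proposition 3 to $\lfloor\eta n\rfloor$ fresh observations. Part (a) gives (E). Part (b) gives (T) if $L_n/q_n$ diverges slowly enough.

For the third, (E) provides a sequence $\beta_n\to0$ with $\beta_n\ge1/n$ such that, uniformly,
$$P\big(|\hat\tau-\tau|\ge\beta_n/\sqrt{q_n}\big)\le\beta_n.$$
Apply Proposition 4 with $\beta=\beta_n$ and $\varepsilon=\beta_n/\sqrt{q_n}$. ∎

## C Derivations for the Examples

*Proof of Proposition 5.* Constants here may depend on $s$ and $d$. Partition the cube into $J=h^{-d}$ cells of side $h\asymp n^{-1/(2s+d)}$, so that $h^{2s}\asymp J/n$. Write $F=F_n$. The claimed condition is $q_n=o(F^2/(F+J))$.

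*Sufficiency.* The condition implies $F\to\infty$. Let $\Pi$ be the $L^2$ projection onto cellwise polynomials of degree less than $s$. Its range has dimension $O(J)$. Taylor's theorem and the sup-norm boundedness of the projection on a reference cell give $\|\alpha-\Pi\alpha\|_\infty\le C_0h^s$.

Let $\hat\alpha$ be the orthonormal series estimator of $\Pi\alpha$ from half of the adherence data. Set $\hat w=\hat\alpha^++C_0h^s$. Since $\alpha\ge0$,
$$\langle\alpha,\hat w\rangle\ge\langle\alpha,\hat\alpha+C_0h^s\rangle\ge\|\alpha\|^2+\langle\alpha,\hat\alpha-\Pi\alpha\rangle.$$
The last term is a centered sample mean of $B\,\Pi\alpha(X)$. It is therefore $O_P(\|\alpha\|/\sqrt n)=o_P(\|\alpha\|^2)$. Also, $E\|\hat w\|^2=O(\|\alpha\|^2+J/n)$. Hence $1/S_n(\hat w)=O_P(1/F+J/F^2)$ uniformly. Proposition 3(a), applied to the other half of the sample, gives (E).

*Necessity.* Suppose (E) holds. Apply Corollary 1 twice, with $\eta=\frac12$, to the class $\{2\alpha:\alpha\in\mathcal A_n,\ \alpha\le\frac12\}$. We obtain adherence tests on $n'\le3n$ observations, with power tending to one and $L_n/q_n\to\infty$.

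Take any prior on this class, and let $\Lambda$ be its likelihood ratio against fair signs. Write $E_0$ for expectation under fair signs, and let $2\alpha$ and $2\tilde\alpha$ be independent draws from the prior. Cauchy–Schwarz gives
$$1-o(1)\le e^{-L_n}E_0\Lambda^2=e^{-L_n}E(1+4\langle\alpha,\tilde\alpha\rangle)^{n'}\le e^{-L_n}E\,e^{12n\langle\alpha,\tilde\alpha\rangle}.$$
The point mass at $\alpha\equiv\sqrt{F/n}$ yields $L_n\le12F+o(1)$.

Next, place in each cell a rescaled copy of a fixed smooth nonnegative bump, supported in the cell's interior and of height $c_0h^s$. Choose $c_0$ small enough that every sum of distinct bumps lies in the Hölder ball and below $\frac12$. Each bump has $n\|\cdot\|^2=\mu\asymp1$.

Put $k=\lceil F/\mu\rceil$. If $k>J$, then $F\gtrsim J$ and the first bound suffices. Otherwise, let $\alpha$ be the sum of $k$ distinct bumps chosen uniformly at random. The number of bumps shared by two draws is hypergeometric. Its moment generating function is at most that of $\mathrm{Binomial}(k,k/J)$ (Hoeffding, 1963, Theorem 4). Thus
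$$L_n\le(e^{12\mu}-1)\,k^2/J+o(1).$$
Together the bounds give $L_n=O(\min(F,F^2/J))+o(1)$. Since $L_n/q_n\to\infty$ and $q_n\ge1$, the condition follows. ∎

*Proof of Proposition 6.* We verify the detection boundary for adherence data, following Donoho and Jin (2004) and Cai and Wu (2014). Define
$$\psi(r)=\begin{cases}\zeta-\frac12-r,&r\le\frac14,\\ \zeta-1+(1-\sqrt r)_+^2,&r>\frac14.\end{cases}$$
Then $\psi(r)$ has the sign of $\rho(\zeta)-r$. Chernoff's bound shows that all bin counts satisfy $m_j=(1+o(1))n/J$, with probability tending to one. We condition on such covariates.

*Case $r>\rho(\zeta)$.* Put $q=\min(4r,1)$. Let $H$ count the bins in which the sum of the $B_i$ exceeds $\sqrt{2qm_j\log J}$. Under fair signs, each bin is counted with probability at most $J^{-q}$. So $H$ has a known conditional mean $\mu_0\le J^{1-q}$ and variance at most $\mu_0$.

Under the alternative, no bin is less likely to be counted, because $\alpha\ge0$. By binomial moderate deviations, which apply since $\log J=o(m_j)$, each of the bins with high compliance is counted with probability at least $J^{-(\sqrt q-\sqrt r)_+^2-o(1)}$. The mean of $H$ therefore exceeds $\mu_0$ by
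$$\Gamma\ \ge\ J^{1-\zeta-(\sqrt q-\sqrt r)_+^2-o(1)}=J^{(1-q)/2+|\psi(r)|-o(1)},$$
and its variance is at most $\mu_0+\Gamma$.

Reject when $H-\mu_0>J^{(1-q)/2+|\psi(r)|/2}$. By Chebyshev's inequality, the level tends to zero and the power tends to one. The same is true on a slightly smaller fraction of the sample, since this only lowers $r$ slightly. The remaining observations provide the slack for Propositions 2 and 3(a), which give consistency.

*Case $r<\rho(\zeta)$.* Suppose a uniformly consistent estimator exists. Choose $\eta$ so that
$$r'=r(1+\eta)^2/(1-\eta)^2<\rho(\zeta),$$
and put $a=(1-\eta)^{-1}\sqrt{2rJ\log J/n}$, which tends to zero. Corollary 1 gives adherence tests on $(1+\eta)^2n+O(1)$ observations, with level tending to zero. Their power tends to one uniformly over compliance functions that equal $a$ in at least $J^{1-\zeta}$ bins and zero elsewhere. Condition on the bin counts in this larger sample as before.

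Let each bin have compliance $a$ independently with probability $\epsilon=2J^{-\zeta}$, and zero otherwise. This prior lies in the class just described with probability tending to one.

Let $\ell_j=\prod_{i:X_i=j}(1+aB_i)$ and $\vartheta=\min(2,1/\sqrt{r'})\in(1,2]$. For $y\ge-1$,
$$(\sqrt{1+y}-1)^2\le\min(y^2,|y|)\le|y|^\vartheta.$$
Taking $y=\epsilon(\ell_j-1)$, the squared Hellinger distance between the mixture and fair signs in bin $j$ is at most $\epsilon^\vartheta(1+E_0\ell_j^\vartheta)$. Here
$$E_0\ell_j^\vartheta=\Big\{\frac{(1+a)^\vartheta+(1-a)^\vartheta}2\Big\}^{m_j}=J^{\vartheta(\vartheta-1)r'+o(1)}.$$
The bins are conditionally independent, so the total squared Hellinger distance is at most
$$J^{1-\vartheta\zeta+\vartheta(\vartheta-1)r'+o(1)}=J^{-\vartheta\psi(r')+o(1)}\to0.$$
The average power of any test therefore exceeds its level by at most $o(1)$, which is a contradiction. ∎
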